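# A critical weight for compound subinterval selection criteria in interval global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csendes proposed selecting the next box in interval branch-and-bound by a utility function of the *RejectIndex* $pf^*$ and of the lower bound of the objective function. We determine how the weight of the lower bound affects the number $N$ of bisections made before a leading box is narrower than $\varepsilon$. We assume a known minimum value, a unique nondegenerate interior minimizer in $\mathbb R^n$ with a nondiagonal Hessian, cyclic bisection with only the cut-off test, and a first order inclusion function with a regular local expansion. There is then an explicit critical weight. Above it, $N=\Theta(\log 1/\varepsilon)$ for every position of the minimizer. Below it, $N=(\log 1/\varepsilon)^{n+o(1)}$ for almost every position, $\Theta(\varepsilon^{-(n-1)/2})$ on average, and $\Theta(\varepsilon^{-n/2})$ in the worst case. The critical weight is positive for polynomials evaluated as sums of monomials whose minimizer has no zero coordinate. For these problems and almost every position, a suitable compound criterion is asymptotically faster than both of its ingredients.

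**Keywords:** Convergence speed, interval methods, global optimization, RejectIndex, cluster effect

## 1. Introduction

We study the problem

$$\min_{x\in X}f(x)\tag{1}$$

on a box $X\subset\mathbb R^n$, when the minimum value $f^*$ is known and a minimizer is to be located.

The following assumptions hold throughout. The function $f$ is continuous on a box $D\supseteq X$ and has a single global minimizer $x^*$ in $D$, lying in the interior of $X$. Near $x^*$ it is $C^3$, and its Hessian $H$ at $x^*$ is positive definite. We put $Q(z)=\frac12z^THz$. An inclusion function $F(Y)=[\underline F(Y),\overline F(Y)]\supseteq f(Y)$ is given on the subboxes of $D$. It is isotone and satisfies

$$w(F(Y))\le C_1w(Y),\tag{2}$$

where $w$ denotes the largest edge length.

For a box $Y$, let $r$ be its vector of half edge lengths, and write

$$w=w(Y),\qquad z=\operatorname{mid}Y-x^*,\qquad h=w+|z|.$$

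**Definition 1.** $F$ is *nearly centered* if there is a nonzero vector $\Lambda\ge0$ such that, as $h\to0$,

$$\operatorname{mid}F(Y)=f(\operatorname{mid}Y)+O(w^2),\qquad \operatorname{rad}F(Y)=\Lambda\cdot r+O(wh).\tag{3}$$

**Definition 2.** A nearly centered $F$ is *regular* if all $\Lambda_i$ are positive and, for some quadratic form $B$,

$$\operatorname{mid}F(Y)=f(\operatorname{mid}Y)+B(r)+O(w^2h).\tag{4}$$

Section 3 shows how to check these properties for natural interval extensions and how to compute $\Lambda$ and $B$.

The RejectIndex (Casado and García, 1998) is

$$pf^*(Y)=\frac{f^*-\underline F(Y)}{\overline F(Y)-\underline F(Y)}.$$

The Moore–Skelboe rule subdivides a box with the smallest $\underline F$ (Skelboe, 1974; Ratschek and Rokne, 1988). Csendes (2001) studied the rule that takes the largest $pf^*$ instead. He reported that the two work best in combination, and proved convergence when a strictly increasing utility $u(pf^*,-\underline F)$ is maximized.

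**Definition 3.** A utility $u:[0,1]\times[-f^*,\infty)\to\mathbb R$ is *admissible* if it is nondecreasing in both arguments, is $C^2$ near $(\frac12,-f^*)$, and has $u_x(\frac12,-f^*)>0$. Its *weight* is

$$\lambda=\frac{u_y(\frac12,-f^*)}{u_x(\frac12,-f^*)}\in[0,\infty).$$

Thus $ax+by$ has weight $b/a$, and the pure RejectIndex rule has weight $0$. The Moore–Skelboe rule corresponds formally to infinite weight.

**Algorithm**

**Step 1** Set $L:=\{X\}$. The box $X$ has depth $0$.

**Step 2** Remove from $L$ a box $A$, the *leading box*, with maximal $u(pf^*(A),-\underline F(A))$. Break ties arbitrarily.

**Step 3** If $w(A)<\varepsilon$, stop.

**Step 4** If $A$ has depth $t$, bisect it in coordinate $1+(t\bmod n)$. Add to $L$ each half $Y$ with $\underline F(Y)\le f^*$, and return to Step 2.

On a cube, Step 4 is the usual bisection of a longest edge. The list always holds a box containing $x^*$ at Step 2, and only finitely many boxes have width at least $\varepsilon$, so the algorithm stops. By (2), $f\le f^*+C_1\varepsilon$ on the final box.

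Let $N(\varepsilon)$ be the number of bisections and $K=\lceil\log_2(1/\varepsilon)\rceil$. The *position* of the minimizer is the vector $\theta\in(0,1)^n$ given by $x_i^*=\underline X_i+\theta_iw(X_i)$.

Earlier work on these criteria gives convergence conditions (Csendes, 2001; 2004), a justification of the form of the ratio (Kreinovich and Csendes, 2001), and numerical evidence (Casado et al., 2001; Csendes, 2003). The order $\varepsilon^{-n/2}$ of the Moore–Skelboe rule with first order bounds is the known cluster effect (Du and Kearfott, 1994; Wechsung et al., 2014). It can be avoided by second order bounds, and fast rates are also known for other partition methods based on values at cell centers (Munos, 2011; Dym, 2020). None of these results distinguishes one weight from another.

We ask whether a compound criterion can be faster in order than both of its ingredients, and for which weights. Let $r^t$ be the radius vector of the boxes of depth $t$. For regular $F$, define

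$$\ell_t=\Lambda\cdot r^t,\qquad M_t=\max_{|z_i|\le r_i^t}Q(z),\qquad \lambda_c=\max_{0\le t<n}\frac{M_t+B(r^t)}{2\ell_t^2}.\tag{5}$$

For regular $F$ and nondiagonal $H$, Section 2 proves the following orders of $N(\varepsilon)$.

| selection rule | almost every $\theta$ | mean over $\theta$ | worst $\theta$ |
|---|---|---|---|
| $0\le\lambda<\lambda_c$ | $K^{n+o(1)}$ | $\varepsilon^{-(n-1)/2}$ | $\varepsilon^{-n/2}$ |
| $\lambda>\lambda_c$ | $K$ (for every $\theta$) | $K$ (for small $X$) | $K$ (for small $X$) |
| Moore–Skelboe | $\varepsilon^{-n/2}$ | $\varepsilon^{-n/2}$ | $\varepsilon^{-n/2}$ |

If $\lambda=\lambda_c$, or if $H$ is diagonal, the order is $K$ for almost every $\theta$. Whenever $\theta$ varies, we translate $X$ and assume that $D$ contains all translates of $X$ that contain $x^*$.

The first row has the following cause. When $x^*$ is close to a cutting plane, the box on the wrong side may look better than the box containing $x^*$. The algorithm then builds an entire cluster on the wrong side before returning. Runs of equal binary digits in $\theta$ determine how often this happens.

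## 2. Theoretical results

### 2.1. Local form of the selection criteria

From now on $F$ is nearly centered, and a *box* is a box of the infinite bisection tree of $X$. A box is *live* if $\underline F(Y)\le f^*$. Positive constants $c,C$ may change from line to line. They depend on $f$, $F$, $u$ and the edge lengths of $X$, but not on $\theta$ or $\varepsilon$. In asymptotic statements about one fixed $\theta$, the implied constants may depend on $\theta$.

Let $w_t$ be the width at depth $t$. Since $r^{t+n}=r^t/2$, the numbers $r_i^t$, $w_t$ and $\ell_t=\Lambda\cdot r^t$ are all of order $2^{-t/n}$. Hence

$$\#\{Y\text{ of depth }t:\ |z|\le s\}\le C(1+s/w_t)^n.\tag{6}$$

Bisected boxes have depth at most $nK+C$. Thus a family of bisected boxes with $|z|\le Cw$ has $O(K)$ members. Conversely, $N(\varepsilon)\ge nK-C$, since all ancestors of the final box are bisected. Our assumptions also give

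$$c|x-x^*|^2\le f(x)-f^*\le C|x-x^*|^2\qquad(x\in D).\tag{7}$$

With $\mu=\operatorname{mid}F(Y)-f^*$ and $\rho=\operatorname{rad}F(Y)$,

$$pf^*(Y)=\frac12-\frac{\mu}{2\rho},\qquad f^*-\underline F(Y)=\rho-\mu.\tag{8}$$

For a live box $\rho>0$, because the minimizer is unique.

An increasing affine change of $u$ does not alter the algorithm. We may therefore assume $u=0$, $u_x=1$ and $u_y=\lambda$ at $(\frac12,-f^*)$. Step 2 then minimizes

$$q(Y)=-2u(pf^*(Y),-\underline F(Y)).$$

**Lemma 1.** Let $u$ be admissible and $Y$ live.

1. $|z|^2\le Cw$.
2. If $x^*\in Y$, then $q(Y)\le Cw$.
3. If $s\ge0$ and $q(Y)\le s$, then $|z|^2\le Cw(w+s)$.

*Proof.* 1. We have $f(\operatorname{mid}Y)-f^*\le w(F(Y))$. Apply (2) and (7).

2. For small $w$, (3) and (7) give $\mu=O(w^2)$ and $cw\le\rho\le Cw$. By (8), the argument of $u$ is within $O(w)$ of $(\frac12,-f^*)$. For $w$ bounded away from zero, use $q(Y)\le-2u(0,-f^*)$.

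3. By part 1 we may assume that $w+s$ is small, and then $h$ is small too. Put $a=\lambda C_1+1$, and note that $f^*-\underline F(Y)\le C_1w$. If $pf^*(Y)\le\frac12-a(w+s)$, monotonicity gives

$$-\tfrac12q(Y)\le u\big(\tfrac12-a(w+s),\,-f^*+C_1(w+s)\big)=-(w+s)+O((w+s)^2).$$

This contradicts $q(Y)\le s$. Therefore $\mu=2\rho(\frac12-pf^*(Y))\le aC_1w(w+s)$, and (3) and (7) finish the proof. □

For regular $F$, define

$$\varphi_t(z)=\frac{Q(z)+B(r^t)}{\ell_t}-2\lambda\ell_t.$$

These functions satisfy $\varphi_{t+n}(z/2)=\varphi_t(z)/2$.

**Lemma 2.** Let $F$ be regular and $u$ admissible. There is $\eta_0>0$ such that every box $Y$ of depth $t$ with $\eta:=w+|z|^2/w\le\eta_0$ is live and satisfies

$$q(Y)=\varphi_t(z)+O(\eta^2),\qquad |q(Y)|\le C_2\eta.$$

The constants depend on $X$ only through the ratios of its edges.

*Proof.* We have $h\le2\eta$ and $h^2\le2w\eta$. By (3), (4) and Taylor's formula,

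$$\mu=Q(z)+B(r^t)+O(h^3),\qquad\rho=\ell_t(1+O(h)).$$

Consequently

$$\frac\mu\rho=\frac{Q(z)+B(r^t)}{\ell_t}+O(\eta^2)=O(\eta),\qquad\rho-\mu=\ell_t+O(\eta^2)=O(\eta).$$

For small $\eta$ we get $|\mu|<\rho$, so $Y$ is live. Expanding $u$ and using (8) gives $q(Y)=\mu/\rho-2\lambda(\rho-\mu)+O(\eta^2)$. □

For comparison we record the known cluster estimate in this setting.

**Assertion 1.** For nearly centered $F$ and small $\varepsilon$, the Moore–Skelboe rule has $c\varepsilon^{-n/2}\le N(\varepsilon)\le C\varepsilon^{-n/2}$ for every $\theta$.

*Proof.* The upper bound follows from Lemma 1(1) and (6). The final box has $\underline F\ge f^*-C_1\varepsilon$. Let $t$ be the greatest depth with $\ell_t>2C_1\varepsilon$. By (3) and (7), for a small enough $c$ all boxes of depth $t$ with $|z|\le c\sqrt{w_t}$ have $\underline F\le f^*-\ell_t/2$. So do their ancestors, by isotonicity. All these boxes are bisected before the algorithm stops, and there are at least $c\varepsilon^{-n/2}$ of them. □

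### 2.2. Upper bounds and linear convergence

Let $\|\cdot\|$ denote the distance to the nearest integer, and put

$$\kappa_k=\max\big(\{1\}\cup\{\|2^k\theta_i\|^{-1}:\ 2^k\theta_i\notin\mathbb Z\}\big).$$

**Theorem 1.** If $F$ is nearly centered and $u$ is admissible, then for every $\theta$ and small $\varepsilon$,

$$N(\varepsilon)\le C\sum_{k=0}^K\min\{\kappa_k^n,\ 2^{(K-k)n/2}\}.$$

*Proof.* At most $2^n$ boxes of each depth contain $x^*$, so these contribute $O(K)$.

Let $Y$ be any other bisected box. Its *exit depth* is the least depth $t$ of an ancestor of $Y$, possibly $Y$ itself, that does not contain $x^*$. The sibling of this ancestor contains $x^*$. Boxes containing $x^*$ are never discarded, so

$$\text{when }Y\text{ is selected, }L\text{ holds a box of depth at least }t\text{ containing }x^*.\tag{9}$$

Lemma 1(2) gives $q(Y)\le Cw_t$. If $Y$ has depth $j\ge t$, Lemma 1(3) then gives $|z|^2\le Cw_jw_t$. By (6), at most $C(w_t/w_j)^{n/2}$ bisected boxes have depth $j$ and exit depth $t$.

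Put $k=\lceil t/n\rceil$. In coordinates relative to $X$, the ancestor of depth $t$ has endpoints in $2^{-k}\mathbb Z$ and does not contain $\theta$. Hence $|z|\ge cw_t/\kappa_k$, which forces $w_t/w_j\le C\kappa_k^2$. Also $w_t/w_j\le w_t/\varepsilon\le C2^{K-k}$. Summing the geometric series over $j$, we obtain

$$\#\{\text{bisected boxes of exit depth }t\}\le C\min\{\kappa_k^n,\ 2^{(K-k)n/2}\}.\tag{10}$$

Now sum over $t\le nK+C$. The terms with $k>K$ contribute $O(1)$, and each term of the asserted sum is at least $1$. □

**Definition 4.** A position $\theta$ is *typical* if it has the following properties.

(T1) No $\theta_i$ is a dyadic rational, and $\sum_{k\ge2}\big(\kappa_k/(k\log^3k)\big)^n<\infty$.

(T2) Suppose $n\ge2$. For each index $i$, sign $\sigma=\pm1$ and closed dyadic cube $U\subseteq[0,1]^{n-1}$, and for all large $K$, there is $k\in[K/8,K/4]$ such that $\xi=2^k\theta\bmod1$ satisfies

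$$(\xi_j)_{j\ne i}\in U,\qquad \frac1K\le\sigma\Big(\xi_i-\frac12\Big)\le\frac{\log^3K}{K}.$$

This definition does not involve $f$, $F$ or $u$. The next lemma uses the standard block argument for long runs in coin tossing (cf. Erdős and Rényi, 1970).

**Lemma 3.** Almost every $\theta$ is typical.

*Proof.* Let $\theta$ be uniformly distributed. Then

$$P(\kappa_k>s)\le2n/s\qquad(s\ge1).\tag{11}$$

With $b_k=k\log^3k$ and $k\ge3$, it follows that $E\min\{1,(\kappa_k/b_k)^n\}\le(1+2n\log b_k)/b_k$. These bounds are summable. So the sum of the minima is almost surely finite, which gives (T1).

For (T2), fix one of the countably many triples $(i,\sigma,U)$. Choose $l$ with $2^{-l}\le(\log^3K)/K<2^{1-l}$, and consider the event

$$(\xi_j)_{j\ne i}\in U,\qquad 2^{-l-1}<\sigma(\xi_i-\tfrac12)<2^{-l}.$$

For large $K$ it implies the required inequalities and has probability at least $\operatorname{vol}(U)(\log^3K)/(4K)$. Up to a null set, it depends only on the binary digits of $\theta$ in places $k+1,\dots,k+l+1$.

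Taking for $k$ the multiples of $l+1$ in $[K/8,K/4]$ gives at least $cK/\log K$ independent events. The probability that all fail is at most $\exp(-c\operatorname{vol}(U)\log^2K)$. This is summable in $K$, and the Borel–Cantelli lemma applies. □

**Corollary 1.** Let $F$ be nearly centered and $u$ admissible. Then $N(\varepsilon)\le C\varepsilon^{-n/2}$ for all $\theta$, and $N(\varepsilon)=O((K\log^3K)^n)$ for typical $\theta$. For rational $\theta$ the sequence $\kappa_k$ is bounded, so $N(\varepsilon)=\Theta(K)$.

Thus even the pure RejectIndex rule almost surely escapes the cluster effect. Linear convergence, meaning $N(\varepsilon)=\Theta(K)$, is a finer matter.

**Theorem 2.** Let $F$ be regular and $u$ admissible with weight $\lambda$.

1. If $\lambda>\lambda_c$, then $N(\varepsilon)=\Theta(K)$ for every $\theta$. Moreover, there is $w_*>0$, depending only on $f$, $F$, $u$ and the edge ratios of $X$, such that the estimate is uniform in $\theta$ when $w(X)\le w_*$.
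2. If $\lambda=\lambda_c$, or if $H$ is diagonal, then $N(\varepsilon)=\Theta(K)$ for every typical $\theta$.

*Proof.* 1. A box of depth $t$ containing $x^*$ has $|z_i|\le r_i^t$ and $\eta=O(w_t)$. By (5) and Lemma 2,

$$q\le2(\lambda_c-\lambda)\ell_t+Cw_t^2\le0$$

once $w_t\le w_*$, for a suitable $w_*$. Let $t_0$ be the first such depth.

By (9), a bisected box of exit depth at least $t_0$ has $q\le0$, and hence $|z|\le Cw$ by Lemma 1(3). There are $O(K)$ such boxes. By (10), the number with smaller exit depth is bounded independently of $\varepsilon$. If $w(X)\le w_*$, there are none of the latter kind.

2. Let $Y_t^*$ be the unique box of depth $t$ containing $x^*$, and let $z^*=\operatorname{mid}Y_t^*-x^*$. By (T1), $\kappa_k\le k\log^3k$ for large $k$. So for large $t$, the distance from $x^*$ to the boundary of $Y_t^*$ is at least $w_t/t^2$.

Suppose $\lambda=\lambda_c$. Then $|z_i^*|\le(1-t^{-2})r_i^t$, so $Q(z^*)\le(1-t^{-2})M_t$. Lemma 2 gives $q(Y_t^*)\le-cw_t/t^2+Cw_t^2$, which is negative for large $t$. The counting in part 1 applies unchanged.

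Suppose now that $H$ is diagonal. Every other box $Y$ of depth $t$ has $|z_i|\ge|z_i^*|$ in all coordinates. In at least one coordinate it has $|z_i|\ge r_i^t\ge|z_i^*|+w_t/t^2$. Hence

$$Q(z)-Q(z^*)\ge cw_t^2/t^2.$$

If $Y$ were live with $q(Y)\le q(Y_t^*)$, Lemma 1 would give $|z|\le Cw_t$. Lemma 2 would then give $q(Y)-q(Y_t^*)\ge cw_t/t^2-Cw_t^2$, a contradiction for large $t$. Thus, from some depth $t_0$ on, $Y_t^*$ is strictly preferred to every other live box of its depth.

By induction on $t\ge t_0$, no other subbox of $Y_{t_0}^*$ of depth $t$ is selected before $Y_t^*$. Indeed, once such a subbox of depth $t+1$ exists, $Y_t^*$ has been bisected, so $Y_{t+1}^*$ has been created too.

Consequently, when a subbox $Y\subseteq Y_{t_0}^*$ of depth $t$ is selected, the list holds some $Y_j^*$ with $j\ge t$. Lemma 1 gives $q(Y)\le Cw_t$ and then $|z|\le Cw_t$. These boxes number $O(K)$. All other bisected boxes contain $x^*$ or have exit depth at most $t_0$, and (10) bounds the number of the latter. □

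### 2.3. Weights below the critical value

The next lemma constructs the clusters on the wrong side of a cutting plane.

**Lemma 4.** Let $F$ be regular, $H$ nondiagonal, and $u$ admissible with $\lambda<\lambda_c$. There are an index $i$, a sign $\sigma$, a closed dyadic cube $U\subset(0,1)^{n-1}$, an integer $k_0$ and constants $\delta_0,c_0>0$, all independent of $\theta$, with the following property. If $k\ge k_0$ and $\xi=2^k\theta\bmod1$ satisfies

$$(\xi_j)_{j\ne i}\in U,\qquad0<\delta:=\sigma(\xi_i-\tfrac12)\le\delta_0,\tag{12}$$

then

$$N(\varepsilon)\ge c\,\delta^{-n}\qquad\text{for all }\varepsilon\le c_04^{-k}\delta^2.$$

*Proof.* Choose $i$ so that $H_{ij}\ne0$ for some $j\ne i$.

1. *Rescaling.* Let $R=\prod_j[0,2r_j^0]$ be a reference box, subdivided in the same way as $X$. Its midplane $S=\{x\in R:x_i=r_i^0\}$ first bounds boxes at depth $i$.

A translation and a dilation by $2^k$ map the box of depth $kn$ containing $x^*$ onto $R$. A box $Z$ of depth $t$ in $R$ corresponds to a box $Z^{(k)}$ of depth $kn+t$ in $X$. The image of $x^*$ is

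$$x'=y+2\sigma r_i^0\delta\,e_i,\qquad\text{where }y\in S\text{ and }y_j=2r_j^0\xi_j\ \ (j\ne i).$$

Put $\eta'=w_t+|\operatorname{mid}Z-x'|^2/w_t$. If $2^{-k}\eta'\le\eta_0$, Lemma 2 shows that $Z^{(k)}$ is live and

$$2^kq(Z^{(k)})=\varphi_t(\operatorname{mid}Z-x')+O(2^{-k}\eta'^2),\qquad 2^kq(Z^{(k)})\le C_2\eta'.\tag{13}$$

If $Z$ has a point within distance $\delta$ of $y$, then $|\operatorname{mid}Z-x'|\le C(w_t+\delta)$. In that case

$$C_2\eta'\le C_3(w_t+\delta^2/w_t),\tag{14}$$

with $C_3$ independent of the choices made below.

2. *The two sides of $S$ are rated differently.* The convex function $Q$ attains its maximum over a box at a vertex. Since $\lambda<\lambda_c$, the scaling of $\varphi_t$ gives a depth $t_1\ge i$ and a vector $z^0$ with $|z_j^0|=r_j^{t_1}$ for all $j$ and $\varphi_{t_1}(z^0)>0$. As $Q$ is even, we may take $z_i^0>0$.

Take a box $Z$ of depth $t_1$ whose lower face in coordinate $i$ lies in $S$. Then $\operatorname{mid}Z-z^0$ is a vertex of that face. By continuity, there are $b>0$ and a relatively open subset $V$ of the face on which $\varphi_{t_1}(\operatorname{mid}Z-y)\ge2b$.

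Choose $T_1\ge t_1$ with $C_3w_t\le b/2$ for all $t>T_1$. Shrink $V$ so that it lies in the relative interior of a face of a box of depth $T_1$. For $i\le t\le T_1$, exactly two boxes $Z_t^+$ and $Z_t^-$ of depth $t$ contain $V$, one above $S$ and one below. Define on $V$

$$\psi_t^\pm(y)=\varphi_t(\operatorname{mid}Z_t^\pm-y).$$

These polynomials in $(y_j)_{j\ne i}$ are pairwise distinct. Indeed, the quadratic part of $\psi_t^\pm$ is the restriction of $Q/\ell_t$ to $e_i^\perp$. It determines $t$, because all $\Lambda_j>0$ and so $\ell_t$ decreases strictly. For equal $t$, the difference

$$\psi_t^+(y)-\psi_t^-(y)=\frac{2r_i^t}{\ell_t}\sum_{j\ne i}H_{ij}\,(\operatorname{mid}Z_t^+-y)_j$$

is nonconstant by the choice of $i$.

Hence all their values are different at some point of $V$. Let $\psi_T^\sigma$ be the largest there, which defines $T$ and $\sigma$. It remains the largest nearby, and in particular it is at least $\psi_{t_1}^+\ge2b$. We can therefore choose $\gamma>0$ and a dyadic cube $U$, whose corresponding points $y$ form a compact subset of $V$, such that on this subset

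$$\psi_T^\sigma\ge2b,\qquad\psi_T^\sigma\ge\psi_t^{-\sigma}+\gamma\quad(i\le t\le T_1).\tag{15}$$

3. *A cluster preferred to the box containing $x^*$.* Assume (12), and put $W=Z_T^\sigma$ and $a=2C_3/b$. For $\delta_0$ small enough, the following hold uniformly over $U$:

- $a\delta^2\le w_{T_1}$;
- $x'$ lies in $W$, at distance at least $c\delta$ from its boundary;
- the half ball $G=\{x:|x-y|\le\delta,\ \sigma(x_i-r_i^0)<0\}$ lies in the interior of $Z_{T_1}^{-\sigma}$.

Let $\mathcal T$ be the family of boxes in $R$ that meet $G$ and have a depth $t\ge i$ with $w_t\ge a\delta^2$. For $t\le T_1$, its only member of depth $t$ is $Z_t^{-\sigma}$. The parent of any member of depth greater than $i$ is again a member. The deepest members cover $G$ and have width less than $2a\delta^2$. Comparing volumes gives

$$|\mathcal T|\ge c\,\delta^n/\delta^{2n}=c\,\delta^{-n}.$$

By (14), $\eta'$ is bounded on $\mathcal T\cup\{W\}$, uniformly in $\delta$. For $k_0$ large, (13) thus applies to all these boxes, and the corresponding boxes of $X$ are live. We obtain

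$$\begin{aligned}
2^kq(W^{(k)})&=\psi_T^\sigma(y)+O(\delta+2^{-k}),\\
2^kq(Z^{(k)})&=\psi_t^{-\sigma}(y)+O(\delta+2^{-k})&&\text{for }Z\in\mathcal T\text{ of depth }t\le T_1,\\
2^kq(Z^{(k)})&\le C_3(w_t+1/a)\le b&&\text{for }Z\in\mathcal T\text{ of depth }t>T_1.
\end{aligned}$$

After decreasing $\delta_0$ and increasing $k_0$, (15) yields

$$q(Z^{(k)})<q(W^{(k)})\qquad\text{for all }Z\in\mathcal T.\tag{16}$$

4. *The whole cluster is bisected.* A box selected before $W^{(k)}$ is either an ancestor of it or has its midpoint outside it. In the first case its width is at least $2^{-k}w_T$. In the second case $|z|\ge c2^{-k}\delta$, so its width is at least $c4^{-k}\delta^2$ by Lemma 1(1). For a small $c_0$ and $\varepsilon\le c_04^{-k}\delta^2$, the algorithm therefore selects $W^{(k)}$ before it can stop.

At that moment $(Z_i^\sigma)^{(k)}$, which is $W^{(k)}$ or an ancestor of it, has been created. So has its sibling $(Z_i^{-\sigma})^{(k)}$. Suppose some $Z^{(k)}$ with $Z\in\mathcal T$ has not been bisected, and take one of least depth. It has been created and is live, so it is on the list. By (16), Step 2 could not have selected $W^{(k)}$. Hence all $|\mathcal T|$ boxes have been bisected. □

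**Theorem 3.** Let $F$ be regular, $H$ nondiagonal, and $u$ admissible with $\lambda<\lambda_c$.

1. For every typical $\theta$ and all sufficiently small $\varepsilon$,
$$c\Big(\frac K{\log^3K}\Big)^n\le N(\varepsilon)\le C_\theta\,(K\log^3K)^n.$$
2. As $\varepsilon\to0$,
$$\sup_\theta N(\varepsilon)=\Theta(\varepsilon^{-n/2}),\qquad\int_{(0,1)^n}N(\varepsilon)\,d\theta=\Theta(\varepsilon^{-(n-1)/2}).$$
3. For all $\theta$ in a dense $G_\delta$ set, $\limsup_{\varepsilon\to0}\log N(\varepsilon)/\log(1/\varepsilon)=n/2$.

*Proof.* 1. The upper bound is in Corollary 1. For large $K$, (T2) provides $k\in[K/8,K/4]$ satisfying (12) with $1/K\le\delta\le(\log^3K)/K$. Moreover,

$$\varepsilon<2^{1-K}\le c_02^{-K/2}K^{-2}\le c_04^{-k}\delta^2.$$

Lemma 4 gives the lower bound.

2. Take $k=k_0$ and $s=2^{k_0}\sqrt{\varepsilon/c_0}$. The map $\theta\mapsto2^{k_0}\theta\bmod1$ preserves measure. So for small $\varepsilon$, the positions satisfying (12) with $s\le\delta\le2s$ have measure $s\operatorname{vol}(U)$. Lemma 4 gives $N(\varepsilon)\ge c\varepsilon^{-n/2}$ for each of them, which proves both lower bounds.

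The upper bound for the supremum is in Corollary 1. Since $n\ge2$, (11) gives for $m\ge1$

$$E\min\{\kappa_k^n,m^n\}\le1+2n^2\int_1^mv^{n-2}\,dv\le Cm^{n-1}.$$

Insert $m=2^{(K-k)/2}$ and sum as in Theorem 1. The bounds used are measurable in $\theta$. Thus, even if the treatment of ties is not measurable, the estimate holds for both the upper and the lower integral.

3. Let $O_m$ be the set of positions for which some $k\ge m$ has $(\xi_j)_{j\ne i}\in\operatorname{int}U$ and $0<\delta<2^{-k^2}$. Each $O_m$ is open and dense. For $\theta\in\bigcap_mO_m$, apply Lemma 4 with $\varepsilon=c_04^{-k}\delta^2$ along infinitely many such $k$. Then

$$\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{n\log(1/\delta)-C}{2\log(1/\delta)+Ck}\longrightarrow\frac n2.$$

Corollary 1 gives the reverse inequality. □

**Corollary 2.** For regular $F$, admissible $u$ and typical $\theta$, the algorithm converges linearly if and only if $\lambda\ge\lambda_c$ or $H$ is diagonal.

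**Remark 1.** These results concern locating a minimizer. If every live box must instead be refined to width $\varepsilon$, the boxes counted in Assertion 1 are bisected in any order of selection. This agrees with the smaller gains that Csendes (2001) observed when all minimizers were required.

### 2.4. A criterion that needs no weight

The critical weight depends on data at the unknown minimizer. Moreover, multiplying $f$ and $F$ by $s>0$ divides $\lambda_c$ by $s$, so no fixed linear utility suits all problems. The proof of Theorem 2 suggests choosing the weight during the search. For a live box define

$$\omega(Y)=\frac{\max\{\frac12-pf^*(Y),\,0\}}{f^*-\underline F(Y)},$$

with $\omega(Y)=\infty$ if the denominator vanishes. This is the least weight of a linear utility for which $q(Y)\le0$.

**Theorem 4.** Let $F$ be nearly centered, and let Step 2 select a box with minimal $\omega$. Then $N(\varepsilon)=\Theta(K)$ uniformly in $\theta$, with no restriction on the size of $X$.

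*Proof.* By (3) and (8), there is $w'>0$ such that every box containing $x^*$ with $w\le w'$ has $\frac12-pf^*\le Cw$ and $f^*-\underline F\ge cw$. A wider box containing $x^*$ has a descendant containing $x^*$ with width in $(w'/2,w']$. By isotonicity it has $f^*-\underline F\ge cw'/2$.

Thus $\omega\le C$ on all boxes containing $x^*$, and hence on all leading boxes. For a leading box it follows that

$$\mu=2\rho(\tfrac12-pf^*)\le C\rho\,(f^*-\underline F)\le Cw^2.$$

If $w$ is small, then so is $h$ by Lemma 1(1), and (3) and (7) give $|z|\le Cw$. For $w$ bounded away from zero this inequality is trivial. Now apply (6). □

## 3. Natural interval extensions and test problems

### 3.1. Computing the critical weight

Consider an expression built from variables and constants by $+$, $-$, $\times$ and univariate functions $g$, with division written using reciprocals. For a subexpression $a$, write $a^*=a(x^*)$. Each $g$ is assumed to be $C^3$ near the value of its argument at $x^*$, and is evaluated on intervals by its exact range. Rounding is ignored.

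Define $\Lambda$ and $B$ recursively:

| expression | $\Lambda$ | $B(r)$ |
|---|---|---|
| constant | $0$ | $0$ |
| $x_i$ | $e_i$ | $0$ |
| $a\pm b$ | $\Lambda_a+\Lambda_b$ | $B_a\pm B_b$ |
| $ab$ | $\lvert b^*\rvert\Lambda_a+\lvert a^*\rvert\Lambda_b$ | $b^*B_a+a^*B_b+\operatorname{sgn}(a^*b^*)(\Lambda_a\cdot r)(\Lambda_b\cdot r)$ |
| $g(a)$ | $\lvert g'(a^*)\rvert\Lambda_a$ | $g'(a^*)B_a+\frac12g''(a^*)(\Lambda_a\cdot r)^2$ |

Expansions of this kind are classical (see Chuba and Miller, 1972; Neumaier, 1990). We prove the form needed here.

**Assertion 2.** The natural interval extension satisfies (3), and so is nearly centered if $\Lambda\ne0$. It also satisfies (4) if $g'(a^*)\ne0$ at each function and each product has either a constant factor or two factors that are nonzero at $x^*$.

*Proof.* We use induction on the expression. Variables, constants, sums and differences are immediate. Let the operands evaluate to $[\alpha-s,\alpha+s]$ and $[\beta-s',\beta+s']$. By induction, $\alpha=a^*+O(h)$, $\beta=b^*+O(h)$ and $s,s'=O(w)$.

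The endpoints of the product and of the range of $g$ are, respectively,

$$\alpha\beta\pm(|\beta|s+|\alpha|s')+O(ss'),\qquad g(\alpha)\pm|g'(\alpha)|s+O(s^2).$$

This gives (3).

Under the additional hypotheses and for small $h$, either one factor is a point or neither factor contains zero. Also, $g$ is monotone on its argument. The midpoints are then

$$\alpha\beta+\operatorname{sgn}(\alpha\beta)\,ss',\qquad\tfrac12\big(g(\alpha+s)+g(\alpha-s)\big)=g(\alpha)+\tfrac12g''(\alpha)s^2+O(s^3).$$

Substituting the expansions of the operands gives (4). □

**Corollary 3.** Let $f$ be a polynomial satisfying the assumptions of Section 1, evaluated as a sum of monomials. Suppose that $H$ is nondiagonal and no coordinate of $x^*$ is zero. Then $F$ is regular and $\lambda_c>0$. For typical $\theta$, the number of bisections is

- $\Theta(\varepsilon^{-n/2})$ for the Moore–Skelboe rule,
- $K^{n+o(1)}$ for the pure RejectIndex rule,
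- $\Theta(K)$ for every admissible utility with $\lambda>\lambda_c$.

*Proof.* Assertion 2 gives (3) and (4). Each variable occurs in some monomial, so every $\Lambda_i$ is positive. Put $\tilde r_i=\operatorname{sgn}(x_i^*)\,r_i$. On a box near $x^*$, each monomial takes its extreme values at the vertices $\operatorname{mid}Y\pm\tilde r$. Hence

$$\operatorname{mid}F(Y)=\tfrac12\big(f(\operatorname{mid}Y+\tilde r)+f(\operatorname{mid}Y-\tilde r)\big),$$

and $B(r)=Q(\tilde r)>0$. Thus $\lambda_c>0$ by (5). Apply Assertion 1 and Theorems 2 and 3. □

### 3.2. Examples

Csendes (2001) suggested, as examples, the linear utility with weight $1/w(F(X))$ and the product $u=xy$. If $f^*<0$, the product is admissible with weight $1/(2|f^*|)$. We compare these weights with (5) on square search regions. No new computer experiments are reported.

*A quadratic.* For $f=x_1^2+x_1x_2+x_2^2-3x_1-3x_2$ we have $x^*=(1,1)$, $f^*=-3$, $\Lambda=(6,6)$ and $B=Q$. The two box shapes are proportional to $(1,1)$ and $(1,2)$, so

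$$\lambda_c=\max\Big\{\frac1{48},\frac7{324}\Big\}=\frac7{324}.$$

On a square of side at least $8$, the linear terms alone give $w(F(X))\ge48$. The suggested linear weight is then subcritical. The product has weight $1/6$ and converges linearly. For $f-21$, however, its weight is $1/48$. Subtracting a constant from the objective thus changes the typical cost from $\Theta(K)$ to $K^{2+o(1)}$.

*Six-Hump-Camel-Back.* Take $f=4x_1^2-2.1x_1^4+\frac13x_1^6+x_1x_2-4x_2^2+4x_2^4$ on $X=[0,1]\times[-1,0]$. This region contains one global minimizer, $x^*\approx(0.0898,-0.7127)$. Here $H_{11}\approx7.80$, $H_{12}=1$, $H_{22}\approx16.38$ and $\Lambda\approx(1.44,11.58)$, giving $\lambda_c\approx0.071$. The linear weight $1/w(F(X))\approx0.065$ is subcritical. The weight of the product, about $0.48$, is supercritical.

*Goldstein–Price.* On $[-2,2]^2$ the minimizer $(0,-1)$ has the rational position $(\frac12,\frac14)$, and the usual expression has $\Lambda\ne0$. By Corollary 1 the pure RejectIndex rule needs $\Theta(K)$ bisections, while the Moore–Skelboe rule needs $\Theta(1/\varepsilon)$. This is consistent with Table I of Csendes (2001). There the former used 8,579 evaluations, and the latter reached the list limit after 179,045.

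## 4. Summary and conclusions

For a known minimum value, a unique nondegenerate interior minimizer and a regular inclusion function, the almost sure convergence speed of every admissible compound criterion has been determined, exactly in the linear case and up to powers of $\log K$ otherwise. Convergence is linear precisely when the weight is at least $\lambda_c$ or the Hessian is diagonal. In the remaining case the typical, mean and worst case costs have three different orders, and the worst case is that of the Moore–Skelboe rule.

This gives a theoretical basis for the observation that the RejectIndex works best together with the lower bound, and shows that the size of the weight matters. The rule of Theorem 4 converges linearly without a choice of weight. For numerical testing, Corollary 1 shows that minimizers at rational positions conceal the difference in order between the weights, so randomly translated search regions are more informative.

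Unknown minimum values, several global minimizers and derivative based accelerating devices are not covered by these results.
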